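# TWO DIRECTIONS ARE FASTER THAN THREE: WHEN THE TRUST-REGION RADIUS OF DRAG ACCELERATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dimension-Reduced Adaptive Gradient method (DRAG) minimizes a quadratic model along $k$ directions, the gradient and the last $k-1$ steps, within a radius of $\eta$ times the gradient norm. Both the choice $k=2$ and the radius were introduced as heuristics. We ask which pairs $(k,\eta)$ make this search faster than gradient descent by more than a constant factor. We work with exact gradients, an asymptotically exact Hessian model, and nonnegative stepsizes for the gradient and the latest step. Let the Hessian at the minimizer have its spectrum in $[\mu,L]$, and let $\kappa=L/\mu$. For fixed $k$, we prove that the worst-case local iteration complexity is $o(\kappa)$ if and only if $k=2$ and $1\ll\eta L\ll\sqrt\kappa$. With the best radius, two directions need between $\Omega(\kappa^{2/3})$ and $\mathcal O(\kappa^{7/8})$ iterations to halve the error, without restarts. Every other fixed number of directions needs $\Omega(\kappa)$ iterations at every radius. Thus enlarging the search region, by a larger radius or by a third direction, can slow the method by a power of $\kappa$.

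## 1 INTRODUCTION

Gradient descent needs order $\kappa$ iterations to halve the error on a problem with condition number $\kappa$. Momentum reduces this to order $\sqrt\kappa$ when its coefficients are set correctly (Nesterov, 2003). Subspace methods try to find good coefficients automatically, by minimizing a model of the loss along the gradient and a few previous steps.

DRAG (Anonymous, n.d.) is a subspace method for deep learning with two notable design choices. First, its trust-region radius is the learning rate times the gradient norm, which lets it fit into standard training pipelines. Second, it uses exactly two directions, although it is formulated for any number $k$. In its authors' ablation, three directions give slightly lower test accuracy than two, which they attribute to rounding errors in the subproblem.

Both choices look like concessions, since a larger radius or an extra direction can only improve the optimal value of a given subproblem. This raises a question: *in exact arithmetic and with an accurate Hessian model, which numbers of directions and which radii actually give a speed-up?*

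We find that both restrictions are needed. Our contributions are the following.

- We show that the radius accelerates the two-direction search with nonnegative stepsizes. Its local complexity is $\mathcal O\big(\kappa\sqrt{1/(\eta L)+\eta L/\sqrt\kappa}\big)$, which is $\mathcal O(\kappa^{7/8})$ at $\eta L=\kappa^{1/4}$.
- We show that a third direction destroys this gain. For all $k\ge3$ and all radii, the complexity is $\Omega(\kappa/\log^2\min\{k,\kappa\})$. The hard objectives are arbitrarily close to diagonal quadratics.
- For each fixed $k$, we determine exactly which radii give complexity $o(\kappa)$.

## 2 RELATED WORK

Searching along the gradient and previous steps goes back to Miele & Cantrell (1969) and Cragg & Levy (1969). DRSOM (Zhang et al., 2022), on which DRAG builds, adds a trust region. Radii tied to the gradient norm appear in Fan & Yuan (2001).

On a quadratic, with empty initial memory and no radius, every $k\ge2$ gives the conjugate gradient (CG) method. This equivalence is fragile. Crowder & Wolfe (1972) and Powell (1976) showed that CG can lose finite termination and converge only linearly when its first direction is wrong, as happens after a non-quadratic phase. Our two-direction lower bound uses an example of their type.

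The published guarantees that we know for this unrestarted regime have the form $1-\Theta(1/\kappa)$. Chouzenoux & Pesquet (2016) prove a steepest-descent rate for model-based subspace methods. They also remark that the gradient and one previous direction seem to work best in practice. For the related locally optimal eigensolver, two-step estimates improve the constant (Shen & Liang, 2025). Accelerated local rates are available with restarts and other subspaces (Tupitsa, 2026). To our knowledge, no $o(\kappa)$ bound was known for the unrestarted two-direction trust-region step.

On the negative side, Knyazev & Lashuk (2007) reduce CG with any memory to steepest descent by changing the preconditioner at every step. Kuruzov et al. (2026) study which memories let subspace optimization accelerate, and prove lower bounds for slowly forgetting ones. In our examples the Hessian is the same at all iterates, and the main difficulty is to defeat every radius.

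Our sign constraint is the analogue of the PR+ safeguard analysed by Gilbert & Nocedal (1992), from whom we take the idea of following the normalized search direction. The last inequality of Lemma 4 is a form of the classical CG recursion used by Zoutendijk (1970).

## 3 METHOD

### 3.1 Details of the algorithm

We minimize $f:\mathbb R^n\to\mathbb R$ and write $g_t=\nabla f(x_t)$. Given positive definite matrices $H_t$, the $k$-direction search sets $x_{t+1}=x_t+d_t$, where $d_t$ is the unique solution of

$$
\begin{aligned}
\min_p\quad&\langle g_t,p\rangle+\tfrac12\langle p,H_tp\rangle\\
\text{s.t.}\quad&p=-\alpha_1g_t+\sum_{j=1}^{k-1}\alpha_{j+1}d_{t-j},\qquad \alpha_1,\alpha_2\ge0,\qquad\|p\|\le\eta\|g_t\|.
\end{aligned}\tag{1}
$$

The memory is initially empty, that is, $d_t=0$ for $t<0$, unless we say otherwise. We write $\|x\|_H^2=\langle x,Hx\rangle$.

This is the DRAG step with exact gradients and without gradient averaging or weight decay. There are two further differences. DRAG uses Adam's second moment as a stand-in for the Hessian, whereas we grant the method an accurate model. We also require the gradient and momentum stepsizes to be nonnegative. Our upper bound uses this safeguard, and our lower bounds hold with or without it.

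### 3.2 Why the radius helps

The following picture guides the proofs.

**Two directions, large radius.** The iterates can circle the minimizer almost along a level set. In our example this takes steps of length about $\sqrt\kappa\|g_t\|/L$.

**Two directions, moderate radius.** Each step turns the direction of motion towards $-g_t$, and shorter steps turn more sharply. The radius forces the iterates to spiral inward. The accumulated momentum can be lost, but only at steps that decrease the loss substantially.

**Three or more directions.** The older directions can cancel the momentum. The iterates then creep along the flattest eigenvector with steps so short that a useful radius never constrains them.

## 4 CONVERGENCE ANALYSIS NEAR A MINIMIZER

Fix $0<\mu<L$ with $\kappa=L/\mu\ge3$.

**Assumption 1.** *The function $f$ is $C^2$ and strongly convex. The iterates converge to its minimizer $x^*$, and $H_t\to A:=\nabla^2f(x^*)$, where $\mu I\preceq A\preceq LI$.*

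**Definition 1.** *Let $\rho_k(\eta)$ be the supremum of $\limsup_t\|x_t-x^*\|^{1/t}$ over all runs of (1), in any dimension, that satisfy Assumption 1. The local complexity is $\tau_k(\eta)=1/(1-\rho_k(\eta))$.*

When $\eta L\ge1$, the step $-g_t/L$ is feasible, which gives the baseline $\tau_k(\eta)\le\kappa$.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\eta L\ge1$,*

$$
\tau_2(\eta)\le C\kappa\left(\frac1{\eta L}+\frac{\eta L}{\sqrt\kappa}\right)^{1/2}.\tag{2}
$$

*If $f$ is quadratic and $H_t=A$, the right side of (2) also bounds the number of steps needed to halve $f-f(x^*)$, from any point $x_0$ and any memory $d_{-1}$.*

**Remark 1.** *The proof is in Appendices A and B. It uses only relations between consecutive steps, so it does not depend on the global orthogonality of CG. The choice $\eta L=\kappa^{1/4}$ needs no precise tuning: $\eta L=\kappa^a$ gives a polynomial speed-up for every $0<a<1/2$.*

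**Theorem 2.** *For every $\eta>0$:*

*(a) $\tau_k(\eta)\ge\kappa/(\eta L)$ for all $k\ge1$;*

*(b) $\tau_1(\eta)\ge\kappa/2$;*

*(c) $\tau_2(\eta)\ge\frac1{16}\min\{\kappa,(\eta L)^2\}$;*

*(d) $\tau_k(\eta)\ge\kappa/(1000\log^2\min\{k,\kappa\})$ for all $k\ge3$.*

*For any $\delta\in(0,1)$, these bounds are witnessed in dimension at most $\max\{4,k+1\}$ by $C^\infty$ functions with $(1-\delta)H\preceq\nabla^2f\preceq(1+\delta)H$ everywhere. Here $H$ is diagonal and $H_t=\nabla^2f(x_t)=H$ for all $t$. The runs are unchanged if the sign constraints in (1) are dropped.*

**Remark 2.** *The proof is in Appendix C. In the main example for (d), the search space is eventually a whole hyperplane and the model is exact. The slow rate is caused by the greedy choice of step alone.*

The two theorems together answer our question.

**Corollary 3.** *Fix $k$ and let $\kappa\to\infty$, with $\eta L$ depending arbitrarily on $\kappa$. Then*

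$$
\tau_k(\eta)=o(\kappa)\quad\Longleftrightarrow\quad k=2,\quad\eta L\to\infty,\quad\eta L/\sqrt\kappa\to0.
$$

*Moreover, $\inf_\eta\tau_k(\eta)=\Theta(\kappa)$ for $k\ne2$, while $c\kappa^{2/3}\le\inf_\eta\tau_2(\eta)\le C\kappa^{7/8}$ for absolute constants $c,C>0$.*

## 5 CONCLUSION

Among the searches (1) with a fixed number of directions, only the two-direction search with an intermediate radius beats gradient descent by an unbounded factor in the worst case. This gives an optimization reason for the two design choices of DRAG. It is a deterministic worst-case statement and makes no claim about test accuracy. It also shows that no constant $\eta$ lets these searches reach the optimal order $\sqrt\kappa$.

We have not determined the best exponent for $k=2$, which lies in $[2/3,7/8]$. We also do not know whether Theorem 1 holds without the sign constraints, or what happens for $k\ge3$ if the older stepsizes must be nonnegative too.

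## REFERENCES

Anonymous. Dimension-reduced adaptive gradient method. Manuscript under double-blind review, n.d.

E. Chouzenoux and J.-C. Pesquet. Convergence rate analysis of the majorize-minimize subspace algorithm. *arXiv:1603.07301*, 2016.

E. E. Cragg and A. V. Levy. Study on a supermemory gradient method for the minimization of functions. *J. Optim. Theory Appl.*, 4:191–205, 1969.

H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.*, 16:431–433, 1972.

J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero. In *Proc. 5th Int. Conf. on Optimization: Techniques and Applications*, 2001.

J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, 2:21–42, 1992.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

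I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. *arXiv:2611.00727*, 2026.

A. Miele and J. W. Cantrell. Study on a memory gradient method for the minimization of functions. *J. Optim. Theory Appl.*, 3:459–470, 1969.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2003.

M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.*, 11:42–49, 1976.

Z. Shen and X. Liang. Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices. *arXiv:2505.08218*, 2025.

N. Tupitsa. CaCuTe meets SESOP: Better theory and practice with Lipschitz Hessians. *arXiv:2610.06557*, 2026.

C. Zhang, D. Ge, B. Jiang, and Y. Ye. DRSOM: A dimension reduced second-order method and preliminary analyses. *arXiv:2208.00208*, 2022.

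G. Zoutendijk. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*. North-Holland, 1970.

## A PROPERTIES OF THE TRUST-REGION SUBPROBLEM

In Appendices A and B we take $k=2$ and normalize $L=1$ and $x^*=0$, so that $\eta\ge1$. A run that reaches $x^*$ stays there, so we consider only steps with $g_t\ne0$.

Problem (1) is convex, and $p=0$ lies strictly inside the ball. Hence a feasible $d_t$ is optimal if and only if there is $\lambda_t\ge0$ such that $r_{t+1}:=g_t+(H_t+\lambda_tI)d_t$ satisfies

$$
\langle r_{t+1},d_t\rangle=0,\qquad\langle r_{t+1},g_t\rangle\le0\le\langle r_{t+1},d_{t-1}\rangle,\qquad\lambda_t(\eta\|g_t\|-\|d_t\|)=0.\tag{3}
$$

Each inequality is an equality if the corresponding stepsize is positive. The conditions imply $d_t\neq0$. They also imply $\lambda_t\|d_t\|^2\le\|g_t\|\|d_t\|$, and hence $\lambda_t\le1/\eta\le1$.

Define the length, direction and slope of step $t$ by

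$$
\ell_t=\|d_t\|,\qquad e_t=d_t/\ell_t,\qquad y_t=-\langle g_t,e_t\rangle\in(0,\|g_t\|].
$$

**Lemma 4.** *Let $f(x)=\frac12\|x\|_A^2$ and $H_t=A$, and let $d_{-1}$ be arbitrary.*

*(i) For $t\ge0$, both $\|g_t\|^2$ and $\ell_ty_t$ are at most $2(f(x_t)-f(x_{t+1}))$.*

*(ii) For $t\ge1$, we can write $e_t=b_te_{t-1}-a_tg_t$ with*

$$
a_t\ge\frac1{2\ell_t},\qquad\max\{0,1-a_ty_t\}\le b_t\le1.
$$

*(iii) For $t\ge2$, if $\lambda_t=0$ then $y_t\le y_{t-1}$. If also $\lambda_{t-1}=0$, then $y_t^{-2}\ge y_{t-1}^{-2}+\|g_t\|^{-2}$.*

*Proof.* (i) The feasible step $-g_t$ decreases $f$ by at least $\|g_t\|^2/2$. The actual decrease is $\ell_ty_t-\frac12\|d_t\|_A^2$, and $\|d_t\|_A^2\le\ell_ty_t$ by (3).

(ii) Here $r_t=g_t+\lambda_{t-1}d_{t-1}$ is orthogonal to $d_{t-1}$. Therefore

$$
\langle g_t,d_{t-1}\rangle\le0,\qquad\langle r_t,g_t\rangle=\|r_t\|^2,\qquad\langle r_t,Ad_{t-1}\rangle=\langle r_t,g_t-g_{t-1}\rangle\ge0.\tag{4}
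$$

Write $d_t=-\alpha g_t+\beta d_{t-1}$ with $\alpha,\beta\ge0$. If $r_t=0$, then $d_{t-1}$ is a positive multiple of $-g_t$, and we choose $\beta=0$. Put $B=A+\lambda_tI\preceq2I$.

If $\beta=0$, then $0\ge\langle r_{t+1},g_t\rangle\ge(1-2\alpha)\|g_t\|^2$. If $\beta>0$, then $r_t\ne0$ and $r_{t+1}\perp d_{t-1}$. Using $d_t=-\alpha r_t+(\beta+\alpha\lambda_{t-1})d_{t-1}$ and (4), we get

$$
0\ge\langle r_{t+1},r_t\rangle=\|r_t\|^2-\alpha\|r_t\|_B^2+(\beta+\alpha\lambda_{t-1})\langle r_t,Ad_{t-1}\rangle\ge(1-2\alpha)\|r_t\|^2.
$$

In both cases $\alpha\ge1/2$.

Set $a_t=\alpha/\ell_t$ and $b_t=\beta\ell_{t-1}/\ell_t\ge0$, so that $b_te_{t-1}=e_t+a_tg_t$. The inner product of this identity with $e_t$ gives $b_t\ge1-a_ty_t$. Its inner product with $e_{t-1}$ gives $b_t\le1$.

(iii) If $\lambda_t=0$, then (3) and (4) give

$$
\langle d_t,g_t-g_{t-1}\rangle=\langle Ad_t,d_{t-1}\rangle=\langle r_{t+1}-g_t,d_{t-1}\rangle\ge0.
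$$

Thus $y_t\le-\langle g_{t-1},e_t\rangle$. We have $e_t=\langle e_t,e_{t-1}\rangle e_{t-1}-a_tr_t$. Also $r_t\perp g_{t-1}$, because the gradient stepsize at step $t-1$ is positive by (ii). Hence

$$
y_t\le\langle e_t,e_{t-1}\rangle\,y_{t-1}\le y_{t-1}.
$$

If also $\lambda_{t-1}=0$, then $g_t\perp e_{t-1}$, so

$$
1=\langle e_t,e_{t-1}\rangle^2+\frac{y_t^2}{\|g_t\|^2}\ge\frac{y_t^2}{y_{t-1}^2}+\frac{y_t^2}{\|g_t\|^2}.\qquad\square
$$

## B PROOF OF THEOREM 1

We first treat quadratics. All implicit constants are absolute, and $s^+=\max\{s,0\}$.

**Lemma 5.** *In the setting of Lemma 4, put $D=2\sqrt\kappa$. If $f(x_{N+1})\ge f(x_0)/2>0$, then*

$$
N=\mathcal O\big(D^2\sqrt{1/\eta+\eta/D}\big).
$$

*Proof.* Rescale the run so that $f(x_0)=2$. For $0\le t\le N+1$ we have $\|x_t\|\le D$ and $\langle g_t,x_t\rangle\ge2$, and hence $\|g_t\|\ge2/D$. Summing Lemma 4(i) over $t\le N$ gives

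$$
\sum\|g_t\|^2\le2,\qquad\sum\ell_ty_t\le2,\qquad\sum\ell_t^2\le2\eta^2.\tag{5}
$$

In particular $N\le D^2/2$, so we may assume $\eta\le D$. Cauchy–Schwarz also gives $\sum\ell_t\le\eta D$.

Call step $t$ *long* if $\ell_t>1/2$, and *short* otherwise. Call it *steep* if $y_t>1/D$, and a *reset* if it is steep and $\lambda_t>0$. By (5), there are at most $8\eta^2$ long steps, of total length at most $4\eta^2$. At a reset, $\ell_t=\eta\|g_t\|\ge\eta y_t$. Therefore

$$
\#\{\text{resets}\}\le\sum_{\text{resets}}(Dy_t)^2\le R:=2D^2/\eta.\tag{6}
$$

We now count the indices $2\le t\le N$.

**Step 1: steep steps.** By Lemma 4(iii), the quantity $Z_t=\min\{y_t^{-2},D^2\}$ can decrease only at resets. Its total increase is therefore at most $D^2(R+1)$.

Suppose that $t$ is steep and that neither $t$ nor $t-1$ is a reset. Then $\lambda_t=0$, so $t-1$ is steep, and so $\lambda_{t-1}=0$. Hence $Z_t-Z_{t-1}\ge\|g_t\|^{-2}$. By Cauchy–Schwarz and (5), there are at most $\sqrt{2D^2(R+1)}$ such indices. Including the at most $2R$ others,

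$$
\#\{\text{steep steps}\}=\mathcal O(D^2/\sqrt\eta).\tag{7}
$$

**Step 2: outward motion.** Let $p_t=-\langle x_{t+1},e_t\rangle\in[-D,D]$. By Lemma 4(ii),

$$
p_t=b_tp_{t-1}+a_t\langle g_t,x_t\rangle-\ell_t\ge b_tp_{t-1}+2a_t-\ell_t.\tag{8}
$$

At a short step, $a_t\ge1$ and $\ell_t\le a_t/2$. Also $b_tp_{t-1}\ge\min\{p_{t-1},0\}$ at every step. Thus $\min\{p_t,0\}\in[-D,0]$ decreases by at most $\ell_t$ at a long step and does not decrease at a short step. It increases by at least $1$ at a short step with $p_t<0$, so there are at most $D+4\eta^2$ such steps. It follows that

$$
\#\{t:p_t<0\}+\sum_{p_t<0}\ell_t=\mathcal O(D+\eta^2).\tag{9}
$$

Next, $\|x_t\|^2-\|x_{t+1}\|^2=2\ell_tp_t+\ell_t^2$, so $\sum\ell_tp_t\le D^2/2$. Combining this with (9), $|p_t|\le D$ and $\sum\ell_t\le\eta D$, we obtain

$$
\sum\ell_t(\eta+p_t^+)=\mathcal O(D^2+D\eta^2).\tag{10}
$$

**Step 3: a potential.** Put

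$$
q_t=\min\{p_t^+,1/y_t\}\in[0,D],\qquad\Phi_t=\log(\eta+q_t).
$$

If $p_{t-1}\ge0$, then

$$
b_tp_{t-1}+a_t\ge(1-a_ty_t)^+p_{t-1}+(a_ty_t)/y_t\ge\min\{p_{t-1},1/y_t\}.
$$

With (8), this gives the following inequality, which is trivial when $p_{t-1}<0$:

$$
q_t\ge\min\{p_{t-1}^+,1/y_t\}-\ell_t\mathbf 1\{t\text{ is long}\}.
$$

If $t$ is not a reset, then $y_t\le y_{t-1}$ or $1/y_t\ge D$, so the minimum on the right is at least $q_{t-1}$. At a reset it is at least $q_{t-1}/(Dy_t)$. Since $\log(\eta+\cdot)$ is $1/\eta$-Lipschitz on $[0,\infty)$,

$$
\Phi_t\ge\Phi_{t-1}-\log(Dy_t)\mathbf 1\{t\text{ is a reset}\}-\frac{\ell_t}\eta\mathbf 1\{t\text{ is long}\}.
$$

By (6), the total decrease of $\Phi$ is at most $R+4\eta$. Its range has length at most $D/\eta$. As $\eta\le D$, its total increase is $\mathcal O(D^2/\eta)$.

**Step 4: the remaining steps.** Let $G$ be the set of short, non-steep steps with $p_{t-1}\ge0$. For $t\in G$ we have $y_tp_{t-1}\le1$. Then (8) gives $p_t\ge p_{t-1}+a_t/2$, and moreover $q_t=p_t$. Hence

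$$
\Phi_t-\Phi_{t-1}\ge\log\frac{\eta+p_t}{\eta+p_{t-1}}\ge\frac{p_t-p_{t-1}}{\eta+p_t}\ge\frac1{4\ell_t(\eta+p_t)}.
$$

By Cauchy–Schwarz, Step 3 and (10),

$$
|G|^2\le\sum_{t\in G}\frac1{\ell_t(\eta+p_t)}\cdot\sum_{t\in G}\ell_t(\eta+p_t)=\mathcal O\Big(D^4\Big(\frac1\eta+\frac\eta D\Big)\Big).
$$

Every index outside $G$ is steep, is long, or has $p_{t-1}<0$. By (7) and (9), there are $\mathcal O(D^2/\sqrt\eta+D+\eta^2)$ of them. For $1\le\eta\le D$, this is within the claimed bound. $\square$

**Proof of Theorem 1.** Lemma 5 gives an integer $T=\mathcal O\big(\kappa\sqrt{1/\eta+\eta/\sqrt\kappa}\big)$ such that every run on the quadratic, from any $x_0\ne0$ and any memory, has $\|x_T\|_A^2<\frac12\|x_0\|_A^2$. This proves the second assertion.

Now take a non-terminating run satisfying Assumption 1. Suppose that $\|x_{t+T}\|_A^2\ge\frac12\|x_t\|_A^2$ for infinitely many $t$. Divide $x_t,\dots,x_{t+T}$ by $\|x_t\|$. The radius constraint keeps these points bounded. Along a subsequence they converge to $\bar x_0,\dots,\bar x_T$, and the multipliers converge too. The rescaled gradients and steps converge to $\bar g_j=A\bar x_j$ and $\bar d_j=\bar x_{j+1}-\bar x_j$.

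The radius constraint and (3) pass to the limit for $0\le j<T$, except for the condition involving the memory at $j=0$. Since $\bar x_T\ne0$, the radius constraint shows that no $\bar x_j$ vanishes. By (3), no $\bar d_j$ vanishes.

For $j\ge1$, (3) gives $\langle-\bar g_j,\bar d_{j-1}\rangle\ge0$. The nonnegative stepsizes therefore stay bounded along the subsequence, and $\bar d_j$ lies in the cone generated by $-\bar g_j$ and $\bar d_{j-1}$. For $j=0$, feasibility and (3) hold with the memory $\bar d_{-1}:=\bar d_0$.

Thus $(\bar x_j)$ is a run on the quadratic, contrary to the choice of $T$. So $\|x_t\|_A^2$ eventually halves every $T$ steps. This gives $\rho_2(\eta)\le2^{-1/(2T)}$ and $\tau_2(\eta)\le4T$. $\square$

## C PROOF OF THEOREM 2

We construct slow runs on a quadratic with a prepared memory. The next lemma shows that an arbitrarily small change of the objective lets the method prepare this memory itself.

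Let $k\ge2$ and $0<\rho<1$. A *spiral of rate $\rho$* for $H\succ0$ is a sequence $(x_t)_{t\in\mathbb Z}$ such that, with $g_t=Hx_t$ and $d_t=x_{t+1}-x_t$, the following hold for every $t$:

1. $d_t$ is feasible in (1), and $g_{t+1}$ is orthogonal to $g_t,d_{t-1},\dots,d_{t-k+1}$;
2. $\|x_t\|_H=\rho^t\|x_0\|_H$;
3. $d_t$ has a nonzero component in every eigenspace of $H$.

By the first property, $d_t$ minimizes the model with $H_t=H$ over the whole span of the search directions. It therefore solves (1), with or without sign constraints.

**Lemma 6.** *Given a spiral and $\delta\in(0,1)$, there is a $C^\infty$ function $f$ that equals $\frac12\|x\|_H^2$ near $0$ and satisfies $(1-\delta)H\preceq\nabla^2f\preceq(1+\delta)H$, with the following property. Some run with $H_t=H$ and empty initial memory follows $x_0,x_1,\dots$ after finitely many steps. This run has $\nabla^2f=H$ at every iterate and does not depend on the sign constraints.*

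*Proof.* Let $h_1<\dots<h_J$ be the distinct eigenvalues of $H$, and let $m=k-1$. Call $\{t:-im\le t<-(i-1)m\}$ block $i$. Put $v_t=d_t$ on block $1$, and define

$$
v_{t-m}=(I-H/h_i)v_t\qquad\text{for $t$ in block }i\le J.\tag{11}
$$

On block $i$, the vector $v_t$ has nonzero components exactly in the eigenspaces of $h_i,\dots,h_J$. In particular, it vanishes on block $J+1$.

We claim that $\|v_t\|\le\eta\|Hv_t\|$. On block $1$ this follows from $\|Hd_t\|=\|g_{t+1}-g_t\|\ge\|g_t\|\ge\|d_t\|/\eta$. The ratio $\|Hv\|^2/\|v\|^2$ is a weighted mean of the squared eigenvalues. Operation (11) multiplies the weight of an eigenvalue $h\ge h_i$ by $(h/h_i-1)^2$, which increases with $h$. By Chebyshev's sum inequality the mean does not decrease. This proves the claim.

For a large $K$, put $\tilde x_0=x_0$, and for $-Jm\le t<0$ put

$$
\tilde d_t=K^{-t}v_t,\qquad\tilde x_t=\tilde x_{t+1}-\tilde d_t.
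$$

Set $\tilde d_t=0$ for $t<-Jm$. As $K\to\infty$, each ratio $\|\tilde x_{t+1}\|_H/\|\tilde x_t\|_H$ tends to $0$.

Take a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$, and define

$$
f(x)=\tfrac12\|x\|_H^2-\sum_{t=-Jm}^{-1}\chi\!\left(\frac{\|x-\tilde x_t\|_H^2}{\|\tilde x_t\|_H^2}\right)\langle H\tilde x_{t+1},x-\tilde x_t\rangle.
$$

For large $K$, the summands have disjoint supports that avoid $\{\|x\|_H\le\|x_0\|_H\}$. In the coordinates $H^{1/2}x$, the Hessian of summand $t$ has norm $\mathcal O(\|\tilde x_{t+1}\|_H/\|\tilde x_t\|_H)$. This gives the bounds on $\nabla^2f$.

At $\tilde x_t$ we have $\nabla^2f=H$ and $\nabla f=-H\tilde d_t$. So $\tilde d_t$ minimizes the model over all of $\mathbb R^n$. It satisfies the radius constraint by the claim. For $t$ in block $i$, (11) gives

$$
\tilde d_t=-h_i^{-1}\nabla f(\tilde x_t)+K^{-m}\tilde d_{t-m},
$$

so $\tilde d_t$ is feasible.

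The run started at $\tilde x_{-Jm}$ with empty memory thus reaches $x_0$. Its memory then consists of positive multiples of $d_{-1},\dots,d_{-m}$, and it follows the spiral from there on. $\square$

The method commutes with orthogonal changes of coordinates, so we can always take $H$ diagonal. Hence a spiral of rate $\rho$ with $\mu I\preceq H\preceq LI$ proves $\tau_k(\eta)\ge1/(1-\rho)$, by an instance of the stated kind. We also use the trivial bound $\tau_k(\eta)\ge1$.

**Proof of (a).** We may assume $\eta\mu<1$. On $f(x)=\mu x^2/2$ in one dimension, the method gives $x_{t+1}=(1-\eta\mu)x_t$. $\square$

**Proof of (b).** If $\eta\le2/(L+\mu)$, use (a). Otherwise take the quadratic with $H=\operatorname{diag}(\mu,L)$ and $g_0=(1,1)$. Every step is $-2g_t/(L+\mu)$, and the rate is $(\kappa-1)/(\kappa+1)$. $\square$

**Proof of (c).** Let $\kappa'=\min\{\kappa,(\eta L)^2/4\}$. We may assume $\kappa'>1$. Put

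$$
\mu'=\frac L{\kappa'},\qquad s=\frac{\kappa'-1}{\kappa'+1},\qquad\rho=\frac s{\sqrt{2-s^2}},\qquad\cos\theta=\frac\rho s.
$$

On $\mathbb C^2\cong\mathbb R^4$, let $H=\operatorname{diag}(\mu',L)$, $g_t=\rho^te^{i\theta t}(1,(-1)^t)$ and $x_t=H^{-1}g_t$. Then $g_{t+1}\perp g_t$ and

$$
\langle g_{t+1},d_t\rangle=\rho^{2t+1}\Big(\frac{\rho-\cos\theta}{\mu'}+\frac{\rho+\cos\theta}L\Big)=0.
$$

The two components satisfy $g_{t+1}=\pm2\rho\cos\theta\,g_t-\rho^2g_{t-1}$, respectively. Since $2\rho\cos\theta=(1+\rho^2)s$, this says that

$$
d_t=-\alpha g_t+\rho^2d_{t-1},\qquad\alpha=\frac{2(1+\rho^2)}{L+\mu'}\le\frac4L.
$$

Hence $g_{t+1}\perp d_{t-1}$ as well. Moreover,

$$
\mu'\|d_t\|^2\le\|d_t\|_H^2=-\langle g_t,d_t\rangle=\alpha\|g_t\|^2,
$$

which gives $\|d_t\|\le2\sqrt{\kappa'}\|g_t\|/L\le\eta\|g_t\|$. Properties 2 and 3 are immediate. We have a spiral of rate

$$
\rho=\frac{\kappa'-1}{\sqrt{\kappa'^2+6\kappa'+1}}\ge\frac{\kappa'-1}{\kappa'+3},
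$$

so $\tau_2(\eta)\ge\kappa'/4$. $\square$

**Proof of (d).** We may assume $\kappa>16$. Put $\rho=1-16/\kappa$ and $\sigma=\sqrt{1-\rho^2}$.

**Step 1: the trajectory.** Let $\xi,u_1,\dots,u_k$ be an orthonormal basis of $\mathbb R^{k+1}$. Define an orthogonal map $V$ by

$$
V\xi=\rho\xi-\sigma u_1,\qquad Vu_j=u_{j+1}\ \ (j<k),\qquad Vu_k=-\sigma\xi-\rho u_1,
$$

and let $X_t=\rho^tV^{-t}\xi$. Then $X_{1-j}-X_{-j}=\sigma\rho^{-j}u_j$ for $1\le j\le k$. Applying powers of $V$ shows that

$$
\text{the $k$ increments preceding $X_t$ form an orthogonal basis of $X_t^\perp$.}\tag{12}
$$

In particular $\langle X_0,X_{-j}\rangle=1$, that is, $\langle\xi,V^j\xi\rangle=\rho^j$, for $0\le j\le k$.

**Step 2: the spectrum of $V$.** Let $c_0\xi+\sum_jc_ju_j$ be a complex unit eigenvector with eigenvalue $z$. The eigenvalue equations give $c_j=z^{k-j}c_k$ for $j\ge1$, and

$$
c_0=\frac{\sigma c_k}{\rho-z},\qquad z^k\,\frac{z-\rho}{1-\rho z}=1.
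$$

So the eigenvalues are simple. The spectral weights $\nu_z=|c_1|^2$ of $u_1$ and $w_z=|c_0|^2$ of $\xi$ each sum to $1$, and

$$
0<\nu_z\le1/k,\qquad w_z=\sigma^2\nu_z/|z-\rho|^2.
$$

We need two estimates:

$$
S:=\sum_z\frac{\nu_z}{|z-\rho|}\in\Big[\tfrac12,\ 5\log\min\{k,\kappa\}\Big],\qquad W:=\sum_zw_z(-\operatorname{Re}z)^+\ge\frac{1-\rho}8.\tag{13}
$$

The bound $S\ge1/2$ follows from $|z-\rho|\le2$. The eigenvalue $z=1$ contributes $w_1/(1+\rho)\le1$ to $S$. The others are $e^{\pm i\theta}$ with $0<\theta\le\pi$ and $k\theta+\psi(\theta)=2\pi j$. Here $\psi(\theta)$ is the argument of $(e^{i\theta}-\rho)/(1-\rho e^{i\theta})$, which increases from $0$ to $\pi$. Thus $1\le j\le k$, each $j$ gives at most one $\theta$, and $\theta\ge j\pi/k$.

Since $|z-\rho|\ge1-\rho$, we also have $|z-\rho|\ge|z-1|/2\ge\theta/\pi\ge j/k$. Comparing with the harmonic sum and with an integral, we get

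$$
S\le1+\frac2k\sum_{j=1}^k\frac1{\max\{1-\rho,\,j/k\}}\le3+2\log\min\Big\{k,\frac1{1-\rho}\Big\}\le5\log\min\{k,\kappa\}.
$$

To bound $W$, write $c=\operatorname{Re}z$. Because $k\ge3$, Step 1 shows that the first three moments of $c$ under $w$ are $\rho$, $(1+\rho^2)/2$ and $(3\rho+\rho^3)/4$. This is where the third direction enters. On $[-1,1]$ we have $(-c)^+\ge-c(1-c)^2/4$, so

$$
W\ge\frac{(1-\rho)(4-3\rho+\rho^2)}{16}\ge\frac{1-\rho}8.
$$

**Step 3: the Hessian.** Let $H$ act on the $z$-eigenvector of $V$ as multiplication by

$$
h_z=\mu+\frac L{40S}|z-\rho|+\zeta\,\mathbf 1\{\operatorname{Re}z<0\}.
$$

Since $h_z=h_{\bar z}$, the matrix $H$ is real and symmetric, and it commutes with $V$. Choose $\zeta$ so that $\langle\xi,HV\xi\rangle=\sum_zw_zh_z\operatorname{Re}z=0$, that is,

$$
\zeta W=\mu\rho+\frac{L\sigma^2}{40S}\sum_z\frac{\nu_z\operatorname{Re}z}{|z-\rho|}.
$$

The last sum is at most $S$. It is nonnegative, because $\sum_z\nu_z\operatorname{Re}z=\langle u_1,u_2\rangle=0$ and $1/|z-\rho|$ increases with $\operatorname{Re}z$. By (13) and $\sigma^2\le2(1-\rho)$,

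$$
0<\zeta\le\frac{8\mu\rho}{1-\rho}+\frac{2L}5,\qquad\mu\le h_z\le\mu+\frac L{10}+\zeta\le\frac{8\mu}{1-\rho}+\frac L2=L.
$$

**Step 4: verification.** Put $x_t=H^{-1/2}X_t$. Then $\|x_t\|_H=\rho^t$, and the choice of $\zeta$ gives $g_{t+1}\perp g_t$.

By (12), the vectors $d_t,\dots,d_{t-k+1}$ form an $H$-orthogonal basis of $g_{t+1}^\perp$. The nonzero vector $g_t$ lies in this hyperplane and is orthogonal to $d_{t-1},\dots,d_{t-k+1}$. Hence the $k$ search directions span $g_{t+1}^\perp$, and we can write

$$
d_t=-\alpha_1g_t+\sum_{j=1}^{k-1}\alpha_{j+1}d_{t-j}.
$$

The inner product with $g_t$ gives $\alpha_1\|g_t\|^2=-\langle g_t,d_t\rangle=\|d_t\|_H^2$. The inner product with $Hd_{t-1}=g_t-g_{t-1}$ gives $\alpha_2\|d_{t-1}\|_H^2=\alpha_1\|g_t\|^2$. So $\alpha_1,\alpha_2>0$.

The vector $H^{1/2}d_t$ is a multiple of $V^{-t-1}u_1$, so its normalized spectral weights are the positive numbers $\nu_z$. This gives property 3. Together with $\|d_t\|_H^2\le\|g_t\|\|d_t\|$, it also gives

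$$
\frac{\|d_t\|}{\|g_t\|}\le\frac{\|d_t\|^2}{\|d_t\|_H^2}=\sum_z\frac{\nu_z}{h_z}\le\frac{40S^2}L.
$$

If $\eta L\ge40S^2$, we have a spiral of rate $\rho$, and $\tau_k(\eta)\ge\kappa/16$. Otherwise (a) gives $\tau_k(\eta)\ge\kappa/(40S^2)$. By (13), both cases imply (d). $\square$
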